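\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\IEEEoverridecommandlockouts
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\BB}{\mathbb{B}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Fixed-Time Optimization in Discrete Time Requires Identification:\\ Optimal Settling Times for Linearly Parameterized Analytic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many steps a discrete-time algorithm needs to reach the exact minimizer of an unknown cost. The cost belongs to a known, linearly parameterized, real-analytic family whose parameters can move the gradient in every direction. We prove that for almost every such cost, convex or not, a measurable algorithm that finds a local minimizer from adaptive linear measurements has identified the entire cost up to a constant. For strongly convex families observed through gradients, with or without values, no controller can therefore settle in fewer than $r$ steps, where $r$ is the least number of points at which measurements determine the cost. For a one-step plant, we construct a controller that settles in $r+1$ steps, or in $r$ steps for polynomial families, and is fixed-time input-to-state stable (FxT-ISS) under disturbances and noise. Computation between steps is unrestricted. It follows that a convex class of analytic $\mu$-strongly convex costs, closed under adding linear functions, admits fixed-time optimization if and only if it is finite-dimensional. For strongly convex polynomials of a given even degree, observed through values and gradients, we obtain the optimal settling time in closed form.
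\end{abstract}

\section{INTRODUCTION}
Most optimization algorithms approach a minimizer without ever reaching it. In continuous time, the theory of \emph{fixed-time} (FxT) stability \cite{andrieu,polyakov} removes this limitation: a rescaled gradient flow minimizes every $\mu$-strongly convex function exactly, within a time that depends neither on the function nor on the initial condition \cite{garg}. Extremum-seeking versions of these flows need only measurements of the cost \cite{poveda}. Whether an iterative scheme can retain exact convergence in a fixed number of steps was left open in \cite[Sec.~VI]{garg}. Lyapunov conditions for FxT stability in discrete time have since appeared \cite{lee,tatari}, and Rubaiyat and Poveda \cite{partI,partII} have developed a theory of \emph{fixed-time input-to-state stability} (FxT-ISS), with optimization as a principal application. Their optimization algorithms, however, either treat a quadratic cost with known Hessian or call an \emph{inverse gradient oracle}, whose value at the origin is the minimizer itself. This raises two questions. Which costs can be minimized in fixed time from ordinary measurements, and how small can the settling time be?

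Complexity theory answers these questions at two extremes. On the class of all smooth strongly convex functions, finite termination is impossible \cite{NY}. On quadratics in $n$ variables, conjugate gradients terminates after $n+1$ gradient evaluations \cite{HS}, and lower bounds of this order are classical \cite{TW,nemirovsky}. Other related results concern different problems. Rabin \cite{rabin} counted the scalar products needed to solve a general linear system, and found that about half of those needed to learn the system suffice. Luo and Tsitsiklis \cite{LT} showed that two processors exchanging smooth messages need one message per coefficient to compute a root of the sum of their univariate polynomials. For linear programs, Bennouna et al.\ \cite{bennouna} characterized the nonadaptive measurements that determine the solution, and Ye et al.\ \cite{ye} studied adaptive ones. Recent lower bounds for exact function values \cite{kerger} address approximate minimization. The general theorems that limit the power of adaptation \cite{novak} require a linear solution map, whereas a minimizer depends nonlinearly on the cost.

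In this paper, we answer both questions for linearly parameterized analytic costs that satisfy a rank condition. First, we show that exact minimization by adaptive linear measurements almost always requires identifying the whole cost. The proof uses the concavity of the optimal value as a function of the parameters, and the statement is false for saddle points. Second, for strongly convex families and the plant of \cite[Sec.~IV-B]{partI}, we show that the least achievable settling time is $r$ or $r+1$, where $r$ is an interpolation number of the family. The controller that gives the upper bound is FxT-ISS, and its probing vanishes at the optimum. For polynomial families the least settling time is exactly $r$, and when values and gradients are measured, the Alexander--Hirschowitz theorem \cite{AH} evaluates it. For example, strongly convex quartics in ten variables require exactly $91$ steps.

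\section{PRELIMINARIES}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\BB(c,s)$ for the closed ball with center $c$ and radius $s$, and $\Pi_C$ for the projection onto a closed convex set $C$. We set $[t]_+:=\max\{t,0\}$. The direction space of an affine subspace $S$ is $\vec S:=S-S$. Measure on $S$ means Lebesgue measure of dimension $\dim S$, or counting measure if $S$ is a point. A subset of $\R^p$ is \emph{negligible} if it contains no Borel set of positive measure. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. Following \cite{partI}, we write $\beta\in\mathcal{KL}^M_{\mathrm{FxT}}$ if $\beta(\cdot,k)\in\mathcal K$ for $k<M$, $\beta(s,\cdot)$ is nonincreasing, and $\beta(\cdot,k)=0$ for $k\geq M$.

\subsection{The Identification Number}
We consider costs on $\R^n$ of the form
\begin{equation}\label{eq:family}
f_\theta=f_0+h_\theta,\qquad h_\theta(x):=\theta^\top\phi(x),\qquad\theta\in\R^p,
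\end{equation}
where $f_0:\R^n\to\R$ and $\phi:\R^n\to\R^p$ are known and $\theta$ is unknown. The family is \emph{analytic} if $f_0$ and $\phi$ are real analytic. We denote the Jacobian of $\phi$ by $J(x)\in\R^{p\times n}$, and we set
\[
\cC:=\{\eta\in\R^p: h_\eta\text{ is constant on }\R^n\}.
\]

\begin{assumption}\label{ass:rank}
The maps $f_0$ and $\phi$ are $C^2$, and $J(x)$ has rank $n$ for every $x\in\R^n$. \QEDB
\end{assumption}

The rank condition holds whenever the linear part of the cost is unknown, that is, whenever the coordinate functions are among the entries of $\phi$.

A \emph{sensor} is either the \emph{gradient sensor} $\cO f:=\nabla f$, with $q=n$ outputs, or the \emph{first-order sensor} $\cO f:=(\nabla f,f)$, with $q=n+1$ outputs. The family is \emph{nonredundant} if $\cO h_\eta\equiv0$ only for $\eta=0$. For a tuple of points $X=(x_1,\dots,x_k)$, define the matrix $A(X)$ by
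\[
A(X)\eta:=\bigl(\cO h_\eta(x_1),\dots,\cO h_\eta(x_k)\bigr).
\]

\begin{definition}
A tuple $X$ is \emph{identifying} if $A(X)$ is injective. The \emph{identification number} $r$ is the least length of an identifying tuple. \QEDB
\end{definition}

\begin{lemma}\label{lem:r}
For a nonredundant analytic family, $p/q\leq r\leq p$, and the identifying $r$-tuples form an open dense subset of $(\R^n)^r$. \QEDB
\end{lemma}

Thus $r$ can be found, with probability one, by computing ranks at random points. All proofs are in Section~\ref{sec:proofs}.

\section{EXACT MINIMIZATION REQUIRES IDENTIFICATION}
In this section, the costs need not be convex, and the algorithm may measure any linear functional of the cost, such as a value, a derivative, or an average against a dither signal. Since $f_0$ is known, each measurement amounts to a linear functional of $\theta$.

\subsection{A Necessary Condition}
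\begin{definition}
An \emph{adaptive linear scheme} of length $N$ observes
\[
t_i=\ell_i^\top\theta,\qquad i=1,\dots,N,
\]
where $\ell_i\in\R^p$ is an arbitrary function of $(t_1,\dots,t_{i-1})$. It then returns a point $\hat x(\theta)\in\R^n$, which is an arbitrary function of $(t_1,\dots,t_N)$. Its \emph{unobserved subspace} at $\theta$ is
\[
W(\theta):=\{\eta\in\R^p:\ell_1^\top\eta=\dots=\ell_N^\top\eta=0\},
\]
where the $\ell_i$ are the vectors used on input $\theta$. \QEDB
\end{definition}

The parameters consistent with the data form the set $\theta+W(\theta)$. Hence the data determine $f_\theta$ up to a constant precisely when $W(\theta)\subset\cC$. Our first main result is the following.

\begin{theorem}\label{thm:ident}
Let Assumption~\ref{ass:rank} hold, and consider any adaptive linear scheme.

(a) If the family is analytic, then the set
\begin{equation}\label{eq:bad}
\{\theta:\hat x(\theta)\text{ is a local minimizer of }f_\theta,\ W(\theta)\not\subset\cC\}
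\end{equation}
is negligible.

(b) Without assuming analyticity, suppose that for every $\theta$ in an open set $\Theta_0$, the cost $f_\theta$ is strongly convex and $\hat x(\theta)$ is its minimizer. Then, for a dense set of $\theta\in\Theta_0$, every $h_\eta$ with $\eta\in W(\theta)$ is constant on a neighborhood of $\hat x(\theta)$. \QEDB
\end{theorem}

Although a minimizer has only $n$ coordinates, part (a) says that finding it takes $p-\dim\cC$ scalar measurements, however large $p$ is. An exceptional set is unavoidable, because a first guess may happen to be correct.

\begin{remark}\label{rem:random}
If the scheme is Borel measurable, then \eqref{eq:bad} is a Borel set, since local minimality can be tested with rational displacements. It therefore has measure zero. By a countable union over $N$, this extends to Borel schemes that decide when to stop. By Fubini's theorem, it extends to schemes that are jointly measurable in the data and an independent random seed: for almost every $\theta$, success without identification has probability zero. \QEDB
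\end{remark}

\subsection{Examples Delimiting the Result}
In each example below, two gradient measurements solve an infinite-dimensional class of problems.

\subsubsection{Saddle points}
Let
\[
F(x_1,x_2)=x_1^2-x_2^2+h(x_1+x_2)+b(x_1-x_2),
\]
where $b\in\R$ and the analytic function $h$ are unknown, and $|h''|\leq1$. Then $F$ is strongly convex in $x_1$ and strongly concave in $x_2$. Its saddle point is given by $x_1+x_2=-b$ and $x_1-x_2=-h'(-b)$. Since $\partial_1F-\partial_2F=2(x_1+x_2+b)$, one gradient reveals $b$. A second gradient, taken on the line $x_1+x_2=-b$, reveals $h'(-b)$. Hence Theorem~\ref{thm:ident} does not extend to zero-sum games, even strongly monotone ones.

\subsubsection{Nonlinear parameterizations}
Let $n\geq2$, and let $f(x)=\omega(|x-a|^2)$ be strongly convex, with $a$ and the smooth profile $\omega$ unknown. A nonzero gradient determines a line through the minimizer $a$. A second gradient, taken off that line, determines $a$, while $\omega$ remains unknown.

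\subsubsection{Nonanalytic costs}
Let $\omega\neq0$ be a known smooth function supported in $(0,1)$, with $|\omega''|\leq1/2$, and let
\[
f(x)=\tfrac12x^2-ax+\textstyle\sum_{j\in\mathbb Z}\theta_j\,\omega(x-j),\qquad|\theta_j|\leq1.
\]
Since $f'(j)=j-a$ at the integers, $f'(0)$ reveals $a$, and the minimizer lies in $[\lfloor a\rfloor,\lfloor a\rfloor+1]$. One more derivative reveals $\theta_{\lfloor a\rfloor}$, and hence the minimizer. The cost is identified only locally, as in Theorem~\ref{thm:ident}(b).

\section{OPTIMAL SETTLING TIME OF FXT-ISS FEEDBACK OPTIMIZATION}
We now consider the plant of \cite[Sec.~IV-B]{partI}, with the inverse gradient oracle replaced by a noisy sensor:
\begin{equation}\label{eq:plant}
x^+=v+d,\qquad y=\cO f(x)+w.
\end{equation}
Here $v$ is the control and $u:=(d,w)$ is the disturbance. A \emph{controller} is any rule that computes $v(k)$ from the pairs $(x(j),y(j))$, $0\leq j\leq k$. It may depend on the class of costs, but not on $f$. No restriction is placed on its computations. We write $\delta_k:=\max_{0\leq j<k}|u(j)|$, with $\delta_0:=0$.

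\subsection{Main Assumptions and Results}
\begin{definition}\label{def:settle}
Let $\cF$ be a class of differentiable strongly convex functions. A controller has \emph{settling time} $M$ on $\cF$ if, for each $f\in\cF$ with minimizer $x^\star$, there are $\beta\in\mathcal{KL}^M_{\mathrm{FxT}}$ and $\gamma\in\mathcal K$ such that
\begin{equation}\label{eq:fxtiss}
|x(k)-x^\star|\leq\max\{\beta(|x(0)-x^\star|,k),\gamma(\delta_k)\}
\end{equation}
for all $x(0)$, $u$ and $k\geq0$. The least such $M$ over all controllers is denoted by $M^\star(\cF)$, with $M^\star(\cF)=\infty$ if there is none. \QEDB
\end{definition}

Inequality \eqref{eq:fxtiss} is the FxT-ISS estimate of \cite[Def.~2]{partI} for the plant state. The functions $\beta$ and $\gamma$ may depend on $f$, but $M$ may not. Because measurements are taken at the plant state, \eqref{eq:fxtiss} rules out probing of fixed amplitude.

\begin{assumption}\label{ass:convex}
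The family \eqref{eq:family} is analytic and nonredundant, and satisfies Assumption~\ref{ass:rank}. Moreover, $\cF=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^p$ is closed and convex with nonempty interior, and every $f_\theta\in\cF$ is $\mu$-strongly convex for a known $\mu>0$. \QEDB
\end{assumption}

We denote the minimizer of $f_\theta$ by $x^\star(\theta)$. The next theorem gives the lower bound. Its second part shows that the bound persists if exact convergence is replaced by sufficiently high accuracy.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:convex} hold, fix $x(0)$, and let $u=0$.

(a) For every controller and every $k\geq0$, the set of $\theta\in\Theta$ for which $x(k)=x^\star(\theta)$ and $(x(0),\dots,x(k-1))$ is not identifying is negligible.

(b) For every open ball $\Omega\subset\Theta$ there is $\epsilon>0$ such that, for every controller and every $k<r$,
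\[
\textstyle\sup_{\theta\in\Omega}|x(k)-x^\star(\theta)|\geq\epsilon.
\]
In particular, $M^\star(\cF)\geq r$. \QEDB
\end{theorem}

For the upper bound, we use a controller that works in cycles of length $M$. It samples near the current point, fits a model, and moves toward the minimizer of the model within a trust region. This pattern comes from model-based derivative-free optimization \cite{CSV}. The choices below make it globally FxT-ISS without lengthening the cycle.

The memory $\xi$ is a list $((x_0,y_0),\dots,(x_{j-1},y_{j-1}))$ of length $j\in\{0,\dots,M-1\}$, initially empty. At each step, the controller appends the current pair $(x,y)$ as $(x_j,y_j)$ and sets
\[
c:=x_0,\qquad s:=|g_0|/\mu,
\]
where $g_0$ is the gradient part of $y_0$. If $j<M-1$, it applies a probe $v=P_{j+1}(c,s)\in\BB(c,2s)$. If $j=M-1$, it applies
\begin{subequations}\label{eq:controller}
\begin{align}
v&=\Pi_{\BB(c,s)}\bigl(\lambda\,x^\star(\hat\theta)\bigr),\label{eq:jump}\\
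\hat\theta&=\arg\min_{\vartheta\in\Theta}\sum_{i=0}^{M-1}|\cO f_\vartheta(x_i)-y_i|^2,\label{eq:fit}
\end{align}
\end{subequations}
and erases the list. The weight $\lambda\in[0,1]$ is positive only when $(x_0,\dots,x_{M-1})$ is identifying, in which case $\hat\theta$ exists and is unique. If $\lambda=0$, no fit is needed and $v=\Pi_{\BB(c,s)}(0)$. There are two designs.

\emph{General design ($M=r+1$).} For $X\in(\R^n)^r$, let
\begin{align}
\sigma(X)&:=\min_{|\eta|=1}|A(X)\eta|,\notag\\
\Lambda(X)&:=\inf_{X'\in(\R^n)^r}\Bigl\{\sigma(X')+\max_i|x_i-x_i'|\Bigr\}.\label{eq:Lambda}
\end{align}
The function $\Lambda$ is Lipschitz. Since $\sigma$ is continuous, $\Lambda$ is positive at identifying tuples. Let $(P_1,\dots,P_r)$ be the lexicographically first maximizer of $\Lambda$ on $\BB(c,2s)^r$, and let $L(c,s)$ be the maximum. By Lemma~\ref{lem:r}, $L(c,s)>0$ for $s>0$. Set $\lambda=1$ if $s>0$ and $\sigma(x_1,\dots,x_r)\geq L(c,s)/2$, and set $\lambda=0$ otherwise.

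\emph{Polynomial design ($M=r$).} The family is \emph{polynomial} if, for some $D\geq2$, the entries of $\phi$ are all monomials of degree at most $D$, with the constant omitted for the gradient sensor. Translations and dilations then preserve identifying tuples. Hence there is an identifying tuple $(0,b_1,\dots,b_{r-1})$ with $|b_i|\leq1$. Choose $\varepsilon>0$ so that $(0,b'_1,\dots,b'_{r-1})$ is identifying whenever $\max_i|b_i'-b_i|\leq2\varepsilon$. Set $P_i:=c+sb_i$ and
\[
\lambda:=\min\Bigl\{1,\Bigl[2-\frac{\max_{i\geq1}|x_i-P_i|}{\varepsilon s}\Bigr]_+\Bigr\}
\]
for $s>0$, with $\lambda:=0$ for $s=0$.

In both designs, the closed loop is a time-invariant system with state $z=(x,\xi)$. Its state space is a disjoint union of $M$ Euclidean spaces, one for each list length. Each of them contains one point at which $x=x^\star$ and every stored pair equals $(x^\star,\cO f(x^\star))$. Let $\mathcal A$ be the set of these points, and let $|z|_{\mathcal A}$ be the distance from $z$ to the one in its own component. Our second main result is the following.

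\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:convex} hold.

(a) The general design has settling time $r+1$. Hence
\[
r\leq M^\star(\cF)\leq r+1.
\]

(b) For a polynomial family, the polynomial design has a continuous update map and settling time $r$. Hence
\[
M^\star(\cF)=r.
\]

(c) In both designs, the closed loop renders $\mathcal A$ FxT-ISS from arbitrary initial memory. That is, for each $f\in\cF$ there are $\beta\in\mathcal{KL}^{2M-1}_{\mathrm{FxT}}$ and $\gamma\in\mathcal K$ such that $|z(k)|_{\mathcal A}\leq\max\{\beta(|z(0)|_{\mathcal A},k),\gamma(\delta_k)\}$ for all $z(0)$, $u$ and $k$. \QEDB
\end{theorem}

\begin{remark}
The proof shows that $V(x)=|x-x^\star|$ is an extinction-based Lyapunov function, in the sense of \cite[Def.~3]{partI} with $\psi=\mathrm{id}$, for the map from the start of one cycle to the start of the next. Without disturbances, a cycle evaluates the inverse gradient at the origin. By Theorem~\ref{thm:lower}, this one evaluation takes as many measurements as learning $\theta$. \QEDB
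\end{remark}

The extra step in part (a) is sometimes necessary.

\begin{example}
Let $n=2$ and $f_\theta(x)=a^\top x+\theta_3|x|^2+\theta_4|x|^4$, with $a=(\theta_1,\theta_2)$, $\theta_3\geq\mu/2$ and $\theta_4\geq0$. Use the gradient sensor. The two points $(1,0)$ and $(0,2)$ are identifying, so $r=2$. No pair $(0,x_1)$ is identifying, because the gradient of $|x|^4-2|x_1|^2|x|^2$ vanishes at both points. Theorem~\ref{thm:lower}(a) with $x(0)=0$ gives $M^\star(\cF)=3=r+1$. \QEDB
\end{example}

\subsection{Application: Classes That Admit Fixed-Time Optimization}
The previous results yield a necessary and sufficient condition that does not refer to a parameterization.

\begin{corollary}\label{cor:dichotomy}
Let $\cF$ be a nonempty convex set of real-analytic $\mu$-strongly convex functions on $\R^n$ that is closed under adding linear functions. For either sensor, $M^\star(\cF)<\infty$ if and only if $\cF$ spans a finite-dimensional vector space. \QEDB
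\end{corollary}

For such classes, this settles the question of \cite{garg} for all methods that evaluate the gradient and the cost a bounded number of times per iteration. Infinitely many independent directions of uncertainty, however small, exclude exact convergence in a fixed number of steps.

\begin{corollary}\label{cor:poly}
Let $D\geq2$ be even, and let $\cF$ be the class of all $\mu$-strongly convex polynomials of degree at most $D$ on $\R^n$. With the first-order sensor,
\[
M^\star(\cF)=\left\lceil\frac1{n+1}\binom{n+D}{n}\right\rceil,
\]
except that $M^\star(\cF)=n+1$ for $D=2$, and $M^\star(\cF)=6,10,15$ for $D=4$ and $n=2,3,4$, respectively. \QEDB
\end{corollary}

Table~\ref{tab:times} lists some values. Its first row is the count achieved by conjugate gradients.

\begin{table}[t]
\centering
\begin{tabular}{|c|cccccc|}
\hline
$n$ & 1 & 2 & 3 & 4 & 5 & 10\\
\hline
$D=2$ & 2 & 3 & 4 & 5 & 6 & 11\\
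$D=4$ & 3 & 6 & 10 & 15 & 21 & 91\\
$D=6$ & 4 & 10 & 21 & 42 & 77 & 728\\
\hline
\end{tabular}
\caption{Optimal settling times for strongly convex polynomials with the first-order sensor.}
\label{tab:times}
\end{table}

\section{PROOFS}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:r}}
Counting the rows of $A(X)$ gives $qr\geq p$. If $0\neq\eta\in\ker A(X)$, nonredundancy provides a point $x$ with $\cO h_\eta(x)\neq0$. Appending $x$ to $X$ lowers the dimension of the kernel, so $r\leq p$. Finally, $\det(A(X)^\top A(X))$ is analytic on $(\R^n)^r$ and does not vanish identically. It is therefore nonzero on an open dense set. \QEDA

\subsection{A Slicing Lemma for Concave Functions}
Let $\Omega\subset\R^p$ be an open ball, and let $m:\Omega\to\R$ be $C^2$ with $\nabla^2m\preceq0$. A \emph{patch} of an affine subspace $S$ is a nonempty relatively open subset of $S\cap\Omega$. For a patch $Q$ of $S$, define the subspace
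\[
K(Q):=\{\eta\in\vec S:\eta^\top\nabla m\text{ is constant on }Q\}.
\]
Passing to a smaller patch of $S$ can only enlarge $K(Q)$. Given a subspace $K_0\subset\R^p$, we call $S$ \emph{$K_0$-rigid} if $K(Q)\subset K_0$ for every patch $Q$ of $S$. This holds vacuously if $S$ misses $\Omega$.

\begin{lemma}\label{lem:slice}
Let $S$ be $K_0$-rigid, and let $\theta\mapsto\ell^\top\theta$ be nonconstant on $S$. Then $S_t:=\{\theta\in S:\ell^\top\theta=t\}$ is $K_0$-rigid for all $t\in\R$ outside a meager set. If $m$ is analytic, the exceptional set is countable. \QEDB
\end{lemma}

\emph{Step 1:} For any patch $Q$ of any affine subspace,
\begin{equation}\label{eq:null}
\eta\in K(Q)\ \implies\ \nabla^2m(\theta)\eta=0\quad\forall\,\theta\in Q.
\end{equation}
Indeed, $\eta$ is tangent to $Q$, so differentiating $\eta^\top\nabla m$ along $\eta$ gives $\eta^\top\nabla^2m\,\eta=0$ on $Q$. Since $\nabla^2m$ is semidefinite, \eqref{eq:null} follows. Thus $\eta^\top\nabla m$ also has zero derivative in the directions transverse to $Q$.

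\emph{Step 2:} Let $U:=\vec S\cap\ell^\perp$. If $U=\{0\}$, there is nothing to prove. Otherwise, choose $\theta_0\in S_0$ and $\zeta\in\vec S$ with $\ell^\top\zeta=1$. Parameterize $S$ by $\theta(t,b):=\theta_0+t\zeta+b$, with $b\in U$. Choose countably many boxes $I\times B$, with $I$ an open interval and $B$ an open ball in $U$, whose images form a base for the topology of $S\cap\Omega$.

Fix one box, and let $b_0$ be the center of $B$. For $t\in I$, set $Q_t:=\theta(t,B)$ and
\begin{align*}
F(t,b)&:=\Pi_U\bigl[\nabla m(\theta(t,b))-\nabla m(\theta(t,b_0))\bigr],\\
R(t)&:=\operatorname{span}\{F(t,b):b\in B\}.
\end{align*}
Then $K(Q_t)$ is the orthogonal complement of $R(t)$ in $U$. For $\eta\in K(Q_t)$, \eqref{eq:null} gives
\[
\eta^\top\partial_tF(t,b)=\eta^\top\bigl[\nabla^2m(\theta(t,b))-\nabla^2m(\theta(t,b_0))\bigr]\zeta=0.
\]
Since $\partial_tF(t,b)\in U$, we conclude that
\begin{equation}\label{eq:invariant}
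\partial_tF(t,b)\in R(t)\qquad\forall\,(t,b)\in I\times B.
\end{equation}

\emph{Step 3:} Let $G\subset I$ be the open set of points near which $\dim R(t)$ is constant. The function $\dim R(t)$ is bounded, integer valued and lower semicontinuous. In any open subinterval, a point at which it is largest therefore belongs to $G$. Hence $I\setminus G$ is nowhere dense.

If $m$ is analytic, choose vectors $F(t_*,b_i)$ that form a basis of $R(t_*)$, where $t_*$ maximizes $\dim R$ on $I$. The Gram determinant of the vectors $F(t,b_i)$ is analytic in $t$ and nonzero at $t_*$. Every point at which it is nonzero lies in $G$, so $I\setminus G$ is countable. (If the maximal dimension is zero, then $G=I$.)

\emph{Step 4:} Let $t_1\in G$ and $\eta\in K(Q_{t_1})$. We claim that $\eta\in K(Q_t)$ for all $t$ in an open interval $I_1$ around $t_1$. This is clear if $R(t)=\{0\}$ near $t_1$. Otherwise, choose points $b_i\in B$ and an interval $I_1$ on which the columns of $Y(t):=[F(t,b_i)]_i$ form a basis of $R(t)$. By \eqref{eq:invariant},
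\[
\dot Y=YE(t),\qquad E:=(Y^\top Y)^{-1}Y^\top\dot Y,
\]
and $E$ is continuous. The row vector $\eta^\top Y$ solves the same linear equation and vanishes at $t_1$. It therefore vanishes on $I_1$, which proves the claim.

By \eqref{eq:null}, $\nabla^2m\,\eta=0$ on the convex set $\theta(I_1\times B)$, so $\eta^\top\nabla m$ is constant there. This set is a patch of $S$, and $S$ is $K_0$-rigid. Hence $\eta\in K_0$, and we have shown that $K(Q_t)\subset K_0$ for all $t\in G$.

Finally, let $t$ lie outside the union of the sets $I\setminus G$ over all boxes. Every patch $Q$ of $S_t$ contains the set $Q_t$ of some box with $t\in I$. Then $K(Q)\subset K(Q_t)\subset K_0$. \QEDA

\subsection{Proof of Theorem \ref{thm:ident}}
\emph{Step 1:} A \emph{branch} is a $C^1$ map $\chi$ from an open ball $\Omega\subset\R^p$ to $\R^n$ such that $\nabla f_\theta(\chi(\theta))=0$ and $H:=\nabla^2f_\theta(\chi(\theta))\succ0$ for all $\theta\in\Omega$. Let $m(\theta):=f_\theta(\chi(\theta))$. With $J=J(\chi(\theta))$, differentiation gives
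\begin{equation}\label{eq:envelope}
\chi'=-H^{-1}J^\top,\quad\nabla m=\phi\circ\chi,\quad\nabla^2m=-JH^{-1}J^\top.
\end{equation}
Thus $m$ is $C^2$ and concave. For an analytic family, $\chi$ and $m$ are analytic by the implicit function theorem. By Assumption~\ref{ass:rank}, $\chi$ is a submersion, and hence an open map. We record two consequences of \eqref{eq:envelope}.

(i) If $Q\subset\Omega$ is nonempty and open, then $\eta\in K(Q)$ if and only if $h_\eta$ is constant on the open set $\chi(Q)$. In particular, $\R^p$ is $\cC$-rigid when the family is analytic.

(ii) If $\chi$ is constant on a patch $Q$ of $S$, then $K(Q)=\vec S$.

A \emph{fiber of order $i$} is a nonempty level set of the map $\theta\mapsto(t_1,\dots,t_i)$. Such a fiber $S$ is an affine subspace on which $\ell_{i+1}$ is a fixed vector. If $\ell_{i+1}^\top\theta$ is constant on $S$, then $S$ is also a fiber of order $i+1$. Otherwise, each slice $S_t$ is a fiber of order $i+1$. On a fiber $S$ of order $N$, the output $\hat x$ is constant and $W(\theta)=\vec S$.

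\emph{Step 2:} Suppose that the family is analytic. Since $J^\top$ is surjective, $\mathcal M:=\{(\theta,x):\nabla f_\theta(x)=0\}$ is a manifold of dimension $p$. Its tangent space is $\{(\eta,\nu):J(x)^\top\eta+\nabla^2f_\theta(x)\nu=0\}$. Hence the projection $\mathcal M\to\R^p$ is singular exactly where $\nabla^2f_\theta(x)$ is singular. By Sard's theorem, all critical points of $f_\theta$ are nondegenerate for $\theta$ outside a Borel null set $Z_0$.

By the implicit function theorem and second countability, the part of $\mathcal M$ on which the Hessian is positive definite is covered by the graphs of countably many branches $\chi_j:\Omega_j\to\R^n$. For $\theta\notin Z_0$, every local minimizer of $f_\theta$ equals some $\chi_j(\theta)$.

\emph{Step 3:} We prove (a). Suppose that \eqref{eq:bad} contains a Borel set $Z$ of positive measure. We may assume that $Z\cap Z_0=\emptyset$. We construct fibers $S^i$ of order $i=0,\dots,N$ with two properties: $Z\cap S^i$ has positive measure in $S^i$, and $S^i$ is $\cC$-rigid for every branch $\chi_j$.

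By (i), we can take $S^0=\R^p$. If $\ell_{i+1}^\top\theta$ is constant on $S^i$, take $S^{i+1}=S^i$. Otherwise, by Fubini's theorem, the values of $t$ for which $Z\cap S^i_t$ has positive measure in $S^i_t$ form a set of positive measure. Lemma~\ref{lem:slice}, applied to every branch, excludes only countably many of them. Any remaining value defines $S^{i+1}:=S^i_t$.

Let $S:=S^N$, and let $\hat x$ be the output on $S$. The sets $\{\theta\in S\cap\Omega_j:\chi_j(\theta)=\hat x\}$ cover $Z\cap S$, so one of them has positive measure in $S$. Since $\chi_j$ is analytic and $S\cap\Omega_j$ is connected, $\chi_j=\hat x$ on all of $S\cap\Omega_j$. By (ii) and rigidity, $\vec S\subset\cC$. Thus $W(\theta)\subset\cC$ on the nonempty set $Z\cap S$, which is a contradiction.

\emph{Step 4:} We prove (b). On any open ball in $\Theta_0$, the minimizer defines a branch $\chi$. Among the open balls contained in it, choose $\Omega$ so that $K_0:=K(\Omega)$ has the largest dimension, and restrict $\chi$ to $\Omega$. Every ball $\Omega'\subset\Omega$ then satisfies $K(\Omega')=K_0$, so $\R^p$ is $K_0$-rigid.

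If an affine subspace meets $\Omega$, then its slices by a nonconstant functional meet $\Omega$ for an open interval of values of $t$. Such an interval is not meager. Repeated use of Lemma~\ref{lem:slice} therefore gives a $K_0$-rigid fiber $S$ of order $N$ that meets $\Omega$. By hypothesis, $\chi=\hat x$ is constant on $S\cap\Omega$. By (ii), $W(\theta)=\vec S\subset K_0$ for $\theta\in S\cap\Omega$. By (i), each $h_\eta$ with $\eta\in K_0$ is constant on $\chi(\Omega)$, which is a neighborhood of $\hat x(\theta)$. The initial ball was arbitrary, so these parameters are dense in $\Theta_0$. \QEDA

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Step 1:} With $u=0$, we have $y(j)-\cO f_0(x(j))=A(x(j))\theta$. The first $k$ steps of a controller thus form an adaptive linear scheme of length $qk$, with output $x(k)$ and
\[
W(\theta)=\ker A(x(0),\dots,x(k-1)).
\]
If $h_\eta$ is constant and $\cO h_\eta(x(0))=0$, then $\cO h_\eta\equiv0$. Nonredundancy therefore gives
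\begin{equation}\label{eq:noconst}
\ker A(x(0))\cap\cC=\{0\}.
\end{equation}
For $k\geq1$, a nonidentifying tuple consequently has $W(\theta)\not\subset\cC$. For $k=0$, we have $W(\theta)=\R^p\not\subset\cC$ by Assumption~\ref{ass:rank}. Part (a) now follows from Theorem~\ref{thm:ident}(a).

\emph{Step 2:} For (b), we use the branch $\chi=x^\star$ on $\Omega$. If $r=1$, only $k=0$ occurs, and the claim holds because $\chi$ is not constant. Assume that $r\geq2$.

For an affine line $S$, let $\Delta(S):=\operatorname{diam}\chi(S\cap\Omega)$, with value zero if $S$ misses $\Omega$. For $\dim S\geq2$, define recursively
\begin{equation}\label{eq:game}
\Delta(S):=\inf_U\,\sup_{\theta\in S}\Delta(\theta+U),
\end{equation}
where $U$ ranges over the subspaces of codimension one in $\vec S$. By induction, $\Delta(S)\leq\operatorname{diam}\chi(S\cap\Omega)$.

Write $S=\theta+\operatorname{ran}T$, where $T$ has $j$ orthonormal columns, and write $\Delta(S)=\Delta_j(\theta,T)$. We claim that $\Delta_j$ is lower semicontinuous. For $j=1$, this holds because $\Omega$ is open and $\chi$ is continuous. For $j\geq2$,
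\[
\Delta_j(\theta,T)=\inf_{O}\,\sup_{b\in\R^j}\Delta_{j-1}(\theta+Tb,TO),
\]
where $O$ ranges over the compact set of $j\times(j-1)$ matrices with orthonormal columns. Suprema preserve lower semicontinuity, and so does minimization of a jointly lower semicontinuous function over a compact set. This proves the claim, and it shows that the infimum in \eqref{eq:game} is attained.

It follows that $\Delta(S)>0$ whenever $S$ is $\{0\}$-rigid, meets $\Omega$, and has positive dimension. For lines, this is property (ii) in the preceding proof. In higher dimension, apply Lemma~\ref{lem:slice} to the slices parallel to a minimizing $U$, and use induction.

\emph{Step 3:} The first $q$ measurements are the rows of $A(x(0))$, whatever the controller. By Lemma~\ref{lem:slice}, they have a $\cC$-rigid fiber $S$ that meets $\Omega$. By \eqref{eq:noconst}, $S$ is $\{0\}$-rigid. It has positive dimension because $r\geq2$. Set $\epsilon:=\Delta(S)/3>0$, which does not depend on the controller.

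Fix a controller and $k<r$. No $k$-tuple is identifying, so all fibers of order at most $qk$ have positive dimension. By \eqref{eq:game}, when a measurement slices a fiber with $\Delta>2\epsilon$, one of the slices again has $\Delta>2\epsilon$. Starting from $S$, we reach a fiber $S'$ on which $x(k)$ is constant and $\operatorname{diam}\chi(S'\cap\Omega)>2\epsilon$. For $k\leq1$, we simply take $S'=S$. Some $\theta\in S'\cap\Omega$ then satisfies $|x(k)-x^\star(\theta)|>\epsilon$. \QEDA

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $f=f_\theta\in\cF$, write $x^\star=x^\star(\theta)$, and define
\[
\alpha(e):=\mu^{-1}\max_{|x-x^\star|\leq e}|\nabla f(x)|.
\]
This function is continuous and nondecreasing, and $\alpha(0)=0$. For $\vartheta\in\Theta$, strong convexity of $f_\vartheta$ gives
\begin{equation}\label{eq:sens}
\mu|x^\star(\vartheta)-x^\star|\leq|\nabla f_\vartheta(x^\star)|=|\nabla h_{\vartheta-\theta}(x^\star)|.
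\end{equation}

\emph{Step 1:} Consider a cycle that starts at $x=c$ with empty memory, and during which $|u|\leq\delta$. Let $e:=|c-x^\star|$. Since $\mu e\leq|\nabla f(c)|\leq\mu\alpha(e)$,
\begin{equation}\label{eq:radius}
e-\delta/\mu\leq s\leq\alpha(e)+\delta/\mu.
\end{equation}
Let $v$ be the last command of the cycle. Since $v\in\BB(c,s)$,
\begin{equation}\label{eq:near}
|v-x^\star|\leq e+\alpha(e)+\delta/\mu.
\end{equation}
By \eqref{eq:radius}, the point $x^\star$ is within $\delta/\mu$ of $\BB(c,s)$. Put $h:=h_{\hat\theta-\theta}$ if $\lambda>0$, and $h:=0$ otherwise. Nonexpansiveness of the projection and \eqref{eq:sens} yield
\begin{equation}\label{eq:far}
|v-x^\star|\leq\frac\lambda\mu|\nabla h(x^\star)|+(1-\lambda)|x^\star|+\frac\delta\mu.
\end{equation}
Suppose that $\lambda>0$, and let $A:=A(x_0,\dots,x_{M-1})$. By \eqref{eq:fit}, $A\hat\theta$ is the projection onto the closed convex set $A\Theta$ of the sum of $A\theta$ and the stacked noise. Hence
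\begin{equation}\label{eq:residual}
|A(\hat\theta-\theta)|\leq\sqrt M\,\delta.
\end{equation}

\emph{Step 2:} We claim that there are $a>0$ and a nonincreasing function $\Gamma:(0,\infty)\to(0,\infty)$, independent of $c$ and $u$, such that
\begin{equation}\label{eq:claim}
e>0,\quad\delta\leq ae\quad\implies\quad|v-x^\star|\leq\Gamma(e)\,\delta.
\end{equation}

For the general design, take $a:=\mu/4$. By \eqref{eq:radius}, $2s\geq3e/2$, so $\BB(c,2s)$ contains $\BB(x^\star,e/2)$. Therefore
\[
L(c,s)\geq\kappa(e):=L(x^\star,e/4)>0,
\]
and $\kappa$ is nondecreasing. If $\lambda=1$, then $\sigma(x_1,\dots,x_r)\geq\kappa(e)/2$, and \eqref{eq:residual} gives
\[
|\nabla h(x^\star)|\leq|J(x^\star)||\hat\theta-\theta|\leq2\sqrt M\,|J(x^\star)|\,\delta/\kappa(e).
\]
Suppose instead that $\lambda=0$. Since $|x_i-P_i|\leq\delta$, \eqref{eq:Lambda} gives
\[
L(c,s)-\delta\leq\sigma(x_1,\dots,x_r)<L(c,s)/2.
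\]
Thus $\delta>\kappa(e)/2$, and so $|x^\star|\leq2|x^\star|\delta/\kappa(e)$. In both cases, \eqref{eq:far} implies \eqref{eq:claim} with
\[
\Gamma(e):=\frac1\mu+\frac{2}{\kappa(e)}\Bigl(\frac{\sqrt M}{\mu}|J(x^\star)|+|x^\star|\Bigr).
\]

For the polynomial design, take $a:=\min\{\mu,\varepsilon\}/2$. Then $s\geq e/2$ and $\delta\leq\varepsilon s$, so $\lambda=1$. The tuples $(b'_0,\dots,b'_{r-1})$ with $b'_0=0$ and $|b'_i-b_i|\leq2\varepsilon$ are identifying and form a compact set. Hence there is $C_0$ such that
\[
\max_{|\zeta|\leq2}|\nabla\tilde h(\zeta)|\leq C_0\max_i|\cO\tilde h(b'_i)|
\]
for all these tuples and all polynomials $\tilde h$ of degree at most $D$. Apply this with $b'_i=(x_i-c)/s$, $\tilde h(\zeta)=h(c+s\zeta)/s$, and $\zeta=(x^\star-c)/s$. We have $\nabla\tilde h(\zeta)=\nabla h(x^\star)$ and $|\cO\tilde h(b_i')|\leq\max\{1,1/s\}|\cO h(x_i)|$. By \eqref{eq:far} and \eqref{eq:residual}, \eqref{eq:claim} holds with
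\[
\Gamma(e):=\mu^{-1}\bigl(1+C_0\sqrt M\max\{1,2/e\}\bigr).
\]

\emph{Step 3:} Fix $\tau>0$. Use \eqref{eq:claim} if $e\geq\tau+\delta/a$, and use \eqref{eq:near} otherwise. For every starting point $c$, this gives $|v-x^\star|\leq\rho_0(\delta)$, where
\[
\rho_0(\delta):=\inf_{\tau>0}\Bigl\{\Gamma(\tau)\delta+\tau+\frac\delta a+\alpha\Bigl(\tau+\frac\delta a\Bigr)+\frac\delta\mu\Bigr\}.
\]
The function $\rho_0$ is finite and nondecreasing. Moreover, $\limsup_{\delta\to0}\rho_0(\delta)\leq\tau+\alpha(\tau)$ for every $\tau>0$, so $\rho_0(\delta)\to0=\rho_0(0)$. Choose $\rho\in\mathcal K_\infty$ with $\rho(\delta)\geq\rho_0(\delta)+\delta$. The next cycle starts at $c^+=v+d$, and therefore
\begin{equation}\label{eq:cycle}
|c^+-x^\star|\leq\rho(\delta)\qquad\forall\,c\in\R^n.
\end{equation}

\emph{Step 4:} Let $\bar\alpha:=\mathrm{id}+2\alpha\in\mathcal K_\infty$ and $C_1:=1+2/\mu$. All commands lie in $\BB(c,2s)$. By \eqref{eq:radius} and causality, every plant state $x(k)$ in a cycle with initial error $e$ satisfies $|x(k)-x^\star|\leq\bar\alpha(e)+C_1\delta_k$. Together with \eqref{eq:cycle}, this gives
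\begin{equation}\label{eq:traj}
|x(k)-x^\star|\leq C_1\delta_k+
\begin{cases}
\bar\alpha(|x(0)-x^\star|),&k<M,\\
\bar\alpha(\rho(\delta_k)),&k\geq M.
\end{cases}
\end{equation}
Hence \eqref{eq:fxtiss} holds with $\beta(\cdot,k)=2\bar\alpha$ for $k<M$ and $\gamma=2C_1\mathrm{id}+\bar\alpha\circ\rho$. With Theorem~\ref{thm:lower}, this proves the settling times in (a) and (b).

For the continuity claim in (b), only \eqref{eq:jump} needs attention. On the open set where the stored points are identifying, $\hat\theta$ minimizes over $\Theta$ a positive definite quadratic with continuous coefficients, so it is continuous. By \eqref{eq:sens}, so is $x^\star(\hat\theta)$. In the region $s>0$, the weight $\lambda$ is continuous, and its support lies in that open set by the choice of $\varepsilon$. Hence $v$ is continuous for $s>0$. Continuity at $s=0$ follows from $|v-c|\leq s$.

\emph{Step 5:} To prove (c), let the initial list have length $j\geq1$, and put $e_0:=|z(0)|_{\mathcal A}$. Until the list is erased, $c$ and $s$ are read from its first entry, so $|c-x^\star|\leq e_0$ and $s\leq e_0/\mu$. Thus $|x(k)-x^\star|\leq C_1e_0+\delta_k$ for $k\leq k_0:=M-j$. For an empty initial list, put $k_0:=0$.

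At time $k_0\leq M-1$ the list is empty, and \eqref{eq:traj} applies from that time on. It is empty again at time $k_0+M\leq2M-1$. From then on, the plant state and all stored positions obey the second bound in \eqref{eq:traj}, which does not involve $e_0$. Finally, continuity of $\cO f$ provides $\omega\in\mathcal K_\infty$ such that every newly stored measurement satisfies $|y_i-\cO f(x^\star)|\leq\omega(|x_i-x^\star|)+\delta_k$. Sum these finitely many bounds, using $\omega(a+b)\leq\omega(2a)+\omega(2b)$. We obtain $\alpha_1,\gamma_1\in\mathcal K_\infty$ such that $|z(k)|_{\mathcal A}\leq\alpha_1(e_0)+\gamma_1(\delta_k)$ for all $k$, and $|z(k)|_{\mathcal A}\leq\gamma_1(\delta_k)$ for $k\geq2M-1$. Doubling both functions gives the stated estimate. \QEDA

\subsection{Proof of Corollary \ref{cor:dichotomy}}
Fix $f_0\in\cF$, and let $\mathcal E:=\operatorname{span}(\cF-f_0)$. This space contains the linear functions.

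Suppose that $\mathcal E$ is infinite-dimensional. For any $p\geq n$, choose $\phi_1,\dots,\phi_p\in\cF-f_0$ that are linearly independent modulo constants, the first $n$ being the coordinate functions. Let $\Theta:=\{\theta:\theta_i\geq0,\ \sum_i\theta_i\leq1\}$. By convexity, $f_\theta\in\cF$ for $\theta\in\Theta$, and this subclass satisfies Assumption~\ref{ass:convex}. Theorem~\ref{thm:lower} and Lemma~\ref{lem:r} give $M^\star(\cF)\geq p/(n+1)$. Since $p$ is arbitrary, $M^\star(\cF)=\infty$.

Suppose that $\mathcal E$ is finite-dimensional. Let $\phi$ be a basis of $\mathcal E$ that contains the coordinate functions. For the gradient sensor, take the basis modulo constants, which affect neither the measurements nor the minimizer. Let $\Theta$ be the closure of the set of coordinate vectors of $\cF-f_0$. This set is convex, contains $0$ and spans $\R^p$, so it has nonempty interior. Since $\mu$-strong convexity is preserved under limits, Assumption~\ref{ass:convex} holds. Theorem~\ref{thm:upper}(a) gives $M^\star(\cF)\leq p+1$. \QEDA

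\subsection{Proof of Corollary \ref{cor:poly}}
Take $f_0=0$, and let $\Theta$ be the set of coefficient vectors of $\cF$, which is closed and convex. The Hessian of $\mu|x|^2+|x|^D$ is at least $(2\mu+D|x|^{D-2})I$. A perturbation $\eta$ of the coefficients changes the Hessian by at most a constant times $|\eta|(1+|x|^{D-2})$. Hence $\Theta$ has nonempty interior, and Theorem~\ref{thm:upper}(b) gives $M^\star(\cF)=r$.

Consider the linear map that sends a complex polynomial of degree at most $D$ to its values and gradients at $k$ general points of $\mathbb C^n$. The Alexander--Hirschowitz theorem \cite{AH} (see also \cite{BO}) states that this map has rank $\min\{k(n+1),\binom{n+D}{n}\}$, except in the following cases, where the rank is smaller: $D=2$ with $2\leq k\leq n$, and
\[
(n,D,k)\in\{(2,4,5),(3,4,9),(4,3,7),(4,4,14)\}.
\]
The rank at general points is the largest possible rank. It is attained at real points, because a nonzero minor cannot vanish at all real tuples. Thus $r$ is the least nonexceptional $k$ with $k(n+1)\geq\binom{n+D}{n}$, which is the stated value. \QEDA

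\section{CONCLUSIONS}
For linearly parameterized analytic costs that satisfy a rank condition, reaching a minimizer exactly almost always requires identifying the cost. For strongly convex families and a one-step plant, this determines the optimal settling time of FxT-ISS feedback optimization to within one step, and exactly for polynomial families. These results count measurements and not arithmetic: the proposed controller solves two convex programs per cycle. We have not determined the size of the accuracy threshold in Theorem~\ref{thm:lower}(b), or whether the time $2M-1$ for recovery from arbitrary memory is optimal.

\end{document}
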